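\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\begin{frontmatter}
\title{Malliavin Calculus for Score-based Diffusion Models with Measurable Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain exact expressions for the score function $\nabla\log p_T$ of a stochastic differential equation (SDE) whose drift is the sum of a Lipschitz function and a bounded measurable function, and whose diffusion coefficient is bounded, Lipschitz and uniformly elliptic. The score is the conditional expectation of an explicit, square-integrable functional of one forward trajectory. This functional contains no derivative of the measurable part of the drift, no second variation process and no inverse of a random Malliavin matrix. The formula holds for almost every $T$, and for every $T$ if the SDE is time-homogeneous and the data have a logarithmic moment. A variant holds for every $T$ when the measurable part of the drift and the gradient of the diffusion coefficient have a modulus of continuity $\omega$ with $\int_0^1\omega(s)^2\,ds/s<\infty$. This condition is sharp: for each modulus that violates it, the score can fail to exist. For linear SDEs perturbed by a bounded drift, the formula is a series of second-order Hermite polynomials with a dimension-free variance bound, and it extends to kinetic equations with degenerate noise.
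\end{abstract}
\end{frontmatter}

\section{Introduction}

A generative diffusion model corrupts data with a forward SDE and produces new samples by simulating the time reversal of that equation \cite{Ho,Song}. The reversed dynamics depend on the score $\nabla\log p_t$ of the forward marginals. If the forward SDE is linear, the score is the conditional mean of an explicit Gaussian variable and can be learnt by least squares \cite{Vincent}. To train a nonlinear model in the same way one needs a \emph{weight}, that is, a square-integrable random variable $H$, computable from a forward trajectory, such that
\begin{equation}\label{eq:score}
\partial_v\log p_T(y)=-\E[H\mid X_T=y]
\end{equation}
for a given direction $v$.

Mirafzali, Gupta, Wyrod, Proske, Venturi and Marinescu \cite{Source} computed such a weight for nonlinear SDEs with state-independent diffusion. It is a Skorokhod integral, expressed through the inverse Malliavin matrix and the first and second variation processes, and it requires two derivatives of the drift. The formula was extended to state-dependent $C^2$ coefficients in \cite{Sequel}. Identities of the form \eqref{eq:score} are also known as Driver integration by parts formulas \cite{Driver}. Wang \cite{Wang} proved one for additive, possibly degenerate, noise and $C^1$ drift, and Huang, Zhang and Liu \cite{HZL} treated multiplicative noise. More recently, Ni \cite{Ni} gave divergence--kernel formulas for coefficients with four bounded derivatives, and Sun et al.\ \cite{Sun} gave a pointwise estimator based on the Bismut--Elworthy--Li formula. All these expressions differentiate the drift, and those for multiplicative noise differentiate the diffusion coefficient at least twice.

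The score itself is known to exist under much weaker assumptions. Entropy methods give its existence at almost every time for measurable drifts \cite{Follmer,BKRS}. Menozzi, Pesce and Zhang \cite{MPZ} bound $\nabla p_T$ at every time when $b$ and $\partial_x\sigma$ are H\"older continuous. These results do not supply a weight.

In this paper we construct weights for measurable drifts and Lipschitz diffusion coefficients. We remove the irregular part of the drift by Girsanov's theorem and integrate by parts on a sequence of time windows that shrink to $T$. On each window the irregular coefficient is replaced by a forecast made at the start of the window, which does not have to be differentiated. The corrections between consecutive forecasts are almost orthogonal, so they need only be square-summable. If the forecast is the average over the preceding time interval, square-summability holds for almost every $T$ with no regularity assumption. This gives Theorems~\ref{thm:additive} and~\ref{thm:general}. Theorem~\ref{thm:sharp} shows that exceptional times do occur, and that the square-Dini condition is exactly the modulus of continuity that excludes them.

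Several ingredients come from earlier work. Freezing coefficients shortly before the terminal time is the method of Fournier and Printems \cite{FP}, developed in \cite{DR,BC} to prove regularity of densities. Freezing along a flow is used in \cite{DM,MPZ}. For H\"older coefficients, Bally and Kohatsu-Higa \cite{BK} turn the parametrix series into probabilistic representations on an auxiliary Markov chain. The square function that controls our averaged forecast is a dyadic Marcinkiewicz integral, and the role of square-Dini conditions and lacunary series in differentiability is classical \cite{SZ,Zygmund}. To our knowledge, the weights below and the sharp threshold for \eqref{eq:score} are new.

Section~\ref{sec:method} states the score formulas, and Section~\ref{sec:alg} gives an algorithm. Section~\ref{sec:sharp} discusses the optimality of the hypotheses, and Section~\ref{sec:summary} summarises the results and their limitations. All proofs are in the appendices.

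\section{Methodology}\label{sec:method}

Let $B$ be a $d$-dimensional Brownian motion under $\PP$, and let $X$ be a weak solution in $\R^m$, with any initial law, of
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad b=b_0+r .
\end{equation}
We write $\sigma^+$ for the Moore--Penrose inverse and use the operator norm for matrices. Throughout, the coefficients are Borel, $r(t,x)$ lies in the range of $\sigma(t,x)$, and for some $L\ge1$
\begin{equation}\label{eq:standing}
b_0(t,\cdot)\text{ and }\sigma(t,\cdot)\text{ are $L$-Lipschitz},\qquad
|b_0(t,0)|,\ |r|,\ |\sigma|,\ |\sigma^+|\le L .
\end{equation}
By Girsanov's theorem the solution exists and is unique in law. We call \eqref{eq:sde} \emph{elliptic} if $\sigma$ has rank $m$ everywhere, so that $\sigma\sigma^\top\ge L^{-2}I_m$.

Fix a terminal time $T$ and a window length $0<h\le\min(T,L)$, and set
\[
h_n=2^{-n}h,\qquad t_n=T-h_n\quad(n\ge0),\qquad I_n=[t_{n-1},t_n]\quad(n\ge1).
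\]
Both $I_n$ and $[t_n,T]$ have length $h_n$. For $t\in[t_0,T]$ put $g_t=(\sigma^+r)(t,X_t)$ and
\begin{equation}\label{eq:girsanov}
W_t=B_t-B_{t_0}+\int_{t_0}^tg_s\,ds,\qquad
M_t=\exp\Big(\int_{t_0}^tg_s\cdot dW_s-\frac12\int_{t_0}^t|g_s|^2ds\Big).
\end{equation}
Under $\Q=M_T^{-1}\PP$, the process $W$ is a Brownian motion independent of $X_{t_0}$, and $dX_t=b_0\,dt+\sigma\,dW_t$. Hence $X$ is adapted to the filtration $(\cF_t)$ generated by $X_{t_0}$ and $W$. The first variation process of this reference equation solves
\begin{equation}\label{eq:Y}
dY_t=\partial_xb_0(t,X_t)Y_t\,dt+\sum_{l=1}^d\partial_x\sigma_l(t,X_t)Y_t\,dW^l_t,\qquad Y_{t_0}=I_m .
\end{equation}
Here $\sigma_l$ is the $l$-th column of $\sigma$, and we fix bounded Borel versions of the almost everywhere derivatives. Finally, $X^n$ denotes the solution on $[t_n,T]$ of $\dot X^n_t=b_0(t,X^n_t)$ with $X^n_{t_n}=X_{t_n}$. Expectations $\E$ and norms $\|\cdot\|_q$ refer to $\PP$.

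\begin{definition}[Forecasts and forecast errors]\label{def:forecast}
Let $c(t,x)$ be a bounded Borel function with values in a Euclidean space, and write $c_t=c(t,X_t)$. Set $c^0=0$. For $n\ge1$ and $t\in[t_n,T]$, the \emph{averaged} and the \emph{frozen} forecast of $c_t$ are, respectively,
\[
c^n_t=\frac1{h_n}\int_{I_n}c_s\,ds\qquad\text{and}\qquad c^n_t=c(t,X^n_t).
\]
Both are $\cF_{t_n}$-measurable. For either choice, $n\ge1$ and $\theta\in[0,1]$, let
\begin{align*}
\varepsilon_n(\theta)&=\frac1{h_n}\int_{t_{n-1}}^{t_{n-1}+\theta h_n}(c_t-c^{n-1}_t)\,dt,\\
\kappa_n&=\operatorname*{ess\,sup}_{t_n\le t\le T}|c^n_t-c^{n-1}_t|+|\varepsilon_n(1)|+\int_0^1|\varepsilon_n(\theta)|\,d\theta,
\qquad \cE_q(T)=\sum_{n\ge1}\|\kappa_n\|_q^2 .
\end{align*}
\end{definition}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $c$ is \emph{square-Dini} if $|c(t,x)-c(t,y)|\le\omega(|x-y|)$ for a modulus with $\int_0^1\omega(s)^2\,ds/s<\infty$. This allows $\omega(s)=\log(1/s)^{-\beta}$ near zero for any $\beta>1/2$.

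Our formulas are valid whenever $\cE_q(T)$ is finite. The following result gives three situations in which this is so.

\begin{proposition}\label{prop:forecast}
Let $c$ be bounded and Borel.
\begin{enumerate}[label=(\alph*)]
\item For the averaged forecast, $\int_h^{T_1}\cE_2(T)\,dT\le C\|c\|_\infty^2T_1$ for all $T_1>h$, with an absolute constant $C$. In particular, $\cE_2(T)<\infty$ for almost every $T\ge h$.
\item Suppose that \eqref{eq:sde} is elliptic, that $b$, $\sigma$ and $c$ do not depend on $t$, and that $\E\log(1+|X_0|)<\infty$. For the averaged forecast, $\cE_2(T)<\infty$ for every $T\ge h$.
\item Suppose that $c$ is square-Dini. For the frozen forecast, $\cE_q(T)<\infty$ for every $T\ge h$ and every $q<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:forecast}.
\end{proof}

\subsection{Nonlinear SDEs with state-independent diffusion}

We begin with the case in which the reference equation is linear,
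\begin{equation}\label{eq:additive}
dX_t=\big(A(t)X_t+r(t,X_t)\big)\,dt+\sigma(t)\,dB_t ,
\end{equation}
and assume one of the following conditions.
\begin{itemize}
\item[(E)] The equation is elliptic.
\item[(K)] $A$ and $\sigma$ are constant and $[\sigma,A\sigma,\dots,A^{m-1}\sigma]$ has rank $m$.
\end{itemize}
Condition (K) covers kinetic Langevin models such as that of \cite{CLD}. Let $\cV$ be the range of $\sigma$, so that $\cV=\R^m$ under (E). The reverse-time SDE involves only $\sigma^\top\nabla\log p_t$, that is, derivatives in directions $v\in\cV$. Define
\[
\Phi_t=Y_TY_t^{-1},\qquad
\gamma_n=\int_{t_n}^T\Phi_t\sigma(t)\sigma(t)^\top\Phi_t^\top dt,\qquad
\xi_n=\gamma_n^{-1}\big(X_T-\Phi_{t_n}X_{t_n}\big).
\]
The matrices $\Phi_t$ and $\gamma_n$ are deterministic, and $\gamma_n$ is the Malliavin matrix of the linear equation on $[t_n,T]$.

\begin{theorem}[Score function for state-independent diffusion and measurable drift]\label{thm:additive}
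Consider \eqref{eq:additive} under (E) or (K). Let $v\in\cV$ be a unit vector, let $c^n$ be either forecast of $c=r$, and put
\[
R^n=\int_{t_0}^{t_n}M_t\Phi_tc_t\,dt+M_{t_n}\int_{t_n}^T\Phi_tc^n_t\,dt ,
\]
\begin{equation}\label{eq:H-additive}
H_0=M_T^{-1}\,v\cdot\xi_0,\qquad
H_n=M_T^{-1}\,v^\top\big(\xi_n\xi_n^\top-\gamma_n^{-1}\big)\big(R^n-R^{n-1}\big)\quad(n\ge1).
\end{equation}
Suppose that $\cE_q(T)<\infty$ for some $q\in[2,\infty)$. Then $H=\sum_{n\ge0}H_n$ converges in $L^q(\PP)$, the density $p_T$ has a weak derivative $\partial_vp_T\in L^1(\R^m)$, and \eqref{eq:score} holds for $p_T$-almost every $y$, with $\partial_v\log p_T=\partial_vp_T/p_T$. Moreover, for $N\ge1$,
\begin{equation}\label{eq:bounds}
\|H\|_q^2\le C\Big(\frac1h+\cE_q(T)\Big),\qquad
\Big\|\sum_{n\ge N}H_n\Big\|_q^2\le C\Big(h_N+\sum_{n\ge N}\|\kappa_n\|_q^2\Big).
\end{equation}
Under (E), the constant $C$ depends only on $q$ and $L$. Under (K), it also depends on $A$ and $\sigma$.
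\end{theorem}

\begin{proof}
See Appendix~\ref{app:additive}.
\end{proof}

By Proposition~\ref{prop:forecast}(a), the theorem applies to every bounded measurable $r$ at almost every $T$. Under (E), the time average of $\E H^2$ is at most $C(L)/h$, in any dimension and for any data distribution. For $r=0$ and $h=T$ only $H_0$ remains, and we recover the linear formula of \cite{Source}.

As an illustration, let $\sigma=I_m$ and let $b=r$ be bounded. The averaged forecast gives
\[
\xi_n=\frac{X_T-X_{t_n}}{h_n},\qquad \gamma_n=h_nI_m,\qquad
R^n=\int_{t_0}^{t_n}M_t\,b(t,X_t)\,dt+M_{t_n}\int_{I_n}b(t,X_t)\,dt\quad(n\ge1).
\]
The weight therefore uses only the values of the drift along the trajectory. For the discontinuous drift $b^i(x)=-\operatorname{sign}(x^i)$, whose stationary law is a product of Laplace distributions, Proposition~\ref{prop:forecast}(b) applies.

\subsection{Nonlinear SDEs with state-dependent diffusion}

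We now allow any $b_0$ and $\sigma$ satisfying \eqref{eq:standing}. For a unit vector $v$, the coefficient to be forecast is the $m\times m$ matrix
\begin{equation}\label{eq:c}
c=v\,r^\top-(\partial_v\sigma)\,\sigma^\top .
\end{equation}
For adapted processes $a,\tilde a$ with values in $\R^{d\times k}$, we write
\begin{equation}\label{eq:I}
\cI_n(a,\tilde a)=\Big(\int_{t_n}^Ta_t^\top dW_t\Big)\cdot\Big(\int_{t_n}^T\tilde a_t^\top dW_t\Big)-\int_{t_n}^T\operatorname{tr}(a_t^\top\tilde a_t)\,dt .
\end{equation}

\begin{theorem}[Score function for Lipschitz diffusion and measurable drift]\label{thm:general}
Let \eqref{eq:sde} be elliptic, let $c^n$ be either forecast of \eqref{eq:c}, and suppose that $\cE_q(T)<\infty$ for some $q\in[2,\infty)$. Then the conclusions of Theorem~\ref{thm:additive} hold, with $C=C(q,L,m,d)$, for
\begin{equation}\label{eq:H-general}
H_0=M_T^{-1}\,v\cdot\xi_0,\qquad
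H_n=M_T^{-1}\big[\alpha_n\cdot\xi_n-\bar\alpha_n\cdot\bar\xi_n+\cI_n(U^n,V^n)\big]\quad(n\ge1).
\end{equation}
Here, with $F_t=M_tY_t^{-1}$ and $\sigma_n^+(t)=\sigma^+(t,X^n_t)$,
\begin{align*}
K_t&=F_t\big(vg_t^\top-\partial_v\sigma(t,X_t)\big),&
K^n_t&=F_{t_n}c^n_t\,\sigma^+_n(t)^\top,\\
U^n_t&=h_n^{-1}\sigma^+(t,X_t)Y_t,&
\bar U^n_t&=h_n^{-1}\sigma^+_{n-1}(t)Y_{t_{n-1}},\\
\xi_n&=\int_{t_n}^T(U^n_t)^\top dW_t,&
\bar\xi_n&=\int_{t_n}^T(\bar U^n_t)^\top dW_t,\\
\alpha_n&=(F_{t_n}-F_{t_{n-1}})v-\int_{I_n}K^{n-1}_t\,dW_t,&
\bar\alpha_n&=\int_{I_n}(K_t-K^{n-1}_t)\,dW_t,\\
\Gamma_n&=\int_{I_n}Y_t^{-1}\sigma(t,X_t)(K_t-K^{n-1}_t)^\top dt,&
V^n_t&=(K^n_t-K^{n-1}_t)^\top+\bar U^n_t\Gamma_n^\top .
\end{align*}
In particular, \eqref{eq:score} holds in all directions
\begin{enumerate}[label=(\alph*)]
\item for almost every $T$, with $H\in L^2$, under no further assumption;
\item for every $T$, with $H\in L^2$, if $b_0$, $r$ and $\sigma$ do not depend on $t$ and $\E\log(1+|X_0|)<\infty$;
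\item for every $T$, with $H$ in every $L^q$, $q<\infty$, if $r$ and $\partial_x\sigma$ are square-Dini.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

For the equations of \cite{Source} with elliptic noise and Lipschitz drift, we can take $r=0$. Then $c=0$, and case (c) applies.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:weight} evaluates the weight \eqref{eq:H-additive}, truncated after level $N$, in all directions of $\cV$ at once. It uses one trajectory and no Jacobian or Hessian of $r$. A network trained by least squares to predict the output from $(X_T,T)$ estimates minus the score along $\cV$, and sampling then proceeds with the reverse-time SDE as in \cite{Song,Source}. Conditional expectation contracts $L^2$, so the second estimate in \eqref{eq:bounds} bounds the bias due to truncation.

\begin{algorithm}[ht]
\small
\caption{Score weight for state-independent diffusion and measurable drift}\label{alg:weight}
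\begin{algorithmic}[1]
\Require Coefficients $A,r,\sigma$, time $T$, window $h$, depth $N$, precomputed $\Phi_t$ and $\gamma_n^{-1}$
\State \textbf{Forward simulation:} draw $X_0$ from the data, simulate \eqref{eq:additive}, and record $c_t=r(t,X_t)$ and $M_t$ on $[t_0,T]$
\State \textbf{Initialisation:} $R^0\gets0$ and $S\gets\gamma_0^{-1}(X_T-\Phi_{t_0}X_{t_0})$
\For{$n=1$ to $N$}
\State $c^n\gets h_n^{-1}\int_{I_n}c_t\,dt$ and $R^n\gets\int_{t_0}^{t_n}M_t\Phi_tc_t\,dt+M_{t_n}\big(\int_{t_n}^T\Phi_t\,dt\big)c^n$
\State $\xi_n\gets\gamma_n^{-1}(X_T-\Phi_{t_n}X_{t_n})$
\State $S\gets S+(\xi_n\xi_n^\top-\gamma_n^{-1})(R^n-R^{n-1})$
\EndFor
\State \textbf{Output:} the orthogonal projection of $S/M_T$ onto $\cV$
\end{algorithmic}
\end{algorithm}

\section{Optimality of the hypotheses}\label{sec:sharp}

In one dimension, an integrable weight forces $p_T\in W^{1,1}(\R)$. We say that \emph{the score fails to exist} at time $T$ if $p_T$ is continuous but not locally of bounded variation. In that case no construction can produce a weight.

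\begin{theorem}[Sharpness]\label{thm:sharp}
Let $m=d=1$, and let $\omega$ be any modulus with $\int_0^1\omega(s)^2\,ds/s=\infty$. For each of the following items there is an SDE with bounded coefficients having the stated properties.
\begin{enumerate}[label=(\roman*)]
\item $X_0=0$, $\sigma=1$, $b$ is continuous and has modulus $\omega$ in $x$, and the score fails to exist at $T=1$.
\item $X_0=0$, $\sigma\ge1/2$, $\partial_x\sigma$ is bounded and has modulus $\omega$ in $x$, $b$ is uniformly $\frac12$-H\"older in $x$, and the score fails to exist at $T=1$.
\item The SDE is time-homogeneous, $\sigma\ge1/2$ is $\beta$-H\"older for every $\beta<1$, and the score fails to exist at every time.
\item $X_0=0$, $\sigma$ is state-independent, and $b(t,\cdot)$ is uniformly $C^{1,\beta}$ for every $\beta<1$. For every $T\in(1,2]$, the Malliavin matrix of $X_T$ is at least $1/4$ and the score fails to exist.
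\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By (i) and (ii), the square-Dini condition in Theorem~\ref{thm:general}(c) is optimal for each of the two coefficients, and the exceptional times in Theorem~\ref{thm:general}(a) cannot be removed. By (iii), H\"older continuity of $\sigma$ cannot replace Lipschitz continuity. By (iv), invertibility of the Malliavin matrix, which is the nondegeneracy assumption of \cite{Source}, does not by itself allow the drift to be lowered from $C^2$ to $C^{1,\beta}$.

\section{Summary}\label{sec:summary}

We have expressed the score of an elliptic SDE with measurable drift and Lipschitz diffusion as the conditional expectation of an explicit functional of finite variance. We have also determined which moduli of continuity guarantee such a formula at a prescribed time. Our treatment of degenerate noise is limited to condition (K) and to the directions of the noise. For smooth coefficients, \cite{Source,Sequel,Wang} also cover the other directions, and \cite{Sequel} allows unbounded $\sigma$. The results here are theoretical. We have not analysed the time discretisation of Algorithm~\ref{alg:weight} or tested it numerically. Extensions to locally unbounded drifts and to general H\"ormander systems are left open.

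\begin{appendices}

\section{Malliavin calculus and other tools}\label{app:tools}

The Malliavin derivative $D$ and the Skorokhod integral $\delta$ are taken with respect to $W$ under $\Q$, with $X_{t_0}$ as an independent parameter. The bracket $\langle\cdot,\cdot\rangle$ is the inner product of $L^2([t_0,T];\R^d)$. We use four known results.

\begin{enumerate}[label=(F\arabic*)]
\item The operator $\delta$ is closed, extends the It\^o integral, and satisfies $\E_\Q[G\delta(u)]=\E_\Q\langle DG,u\rangle$ for $G\in\mathbb D^{1,2}$ and $u\in\operatorname{Dom}\delta$. Also $\delta(Gu)=G\delta(u)-\langle DG,u\rangle$ if $Gu$ and the right-hand side are square-integrable \cite[Section 1.3]{Nualart}.

\item If the reference equation is elliptic, then $X_t$ has a density for $t>t_0$, $X_T\in\mathbb D^{1,q}$ for all $q<\infty$, and $D_tX_T=Y_TY_t^{-1}\sigma(t,X_t)$, for any Borel versions of the derivatives in \eqref{eq:Y}. See \cite{BH} and \cite[Sections 2.2 and 2.3]{Nualart}.

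\item Let $\sigma\sigma^\top$ be bounded, uniformly elliptic and uniformly H\"older in $x$, let $b(t,0)$ be bounded, and let $|b(t,x)-b(t,y)|\le C(1\vee|x-y|)$. Then \eqref{eq:sde} is weakly well posed. For $t\le1$, its transition density from time $0$ satisfies
\[
\Lambda^{-1}t^{-m/2}e^{-\Lambda|y-\Theta_t(x)|^2/t}\le\pi_t(x,y)\le\Lambda t^{-m/2}e^{-|y-\Theta_t(x)|^2/(\Lambda t)},
\]
where $\Lambda\ge1$ is a constant and $\Theta$ is the flow of $b$ mollified at scale one \cite[Section 1.2, Theorem 1.2]{MPZ}.

\item For bounded coefficients, every weakly continuous curve of probability measures that solves the Fokker--Planck equation is the curve of marginals of a weak solution of the SDE \cite[Theorem 2.6]{Figalli}, \cite[Theorem 2.5]{Trevisan}.
\end{enumerate}

\section{Analysis of the forecasts}\label{app:forecast}

\subsection{Notation}

For a random quantity $Z$ and a number $\lambda>0$, we write $Z=O(\lambda)$ if $\|Z\|_q\le C_q\lambda$ for all $q<\infty$, uniformly in $n$ and in any time variable. Products are handled by H\"older's inequality. The processes $M^{\pm1}$, $Y^{\pm1}$ and $F=MY^{-1}$ solve linear SDEs with bounded coefficients. They are therefore $O(1)$, and their increments within $[t_{n-1},T]$ are $O(h_n^{1/2})$. In particular, the notation has the same meaning under $\PP$ and $\Q$. The inequalities of Gronwall and of Burkholder--Davis--Gundy (BDG) give
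\begin{equation}\label{eq:Delta}
\Delta_n:=\sup_{t_n\le t\le T}|X_t-X^n_t|=O(h_n^{1/2}).
\end{equation}
Since $dW=dB+g\,dt$ with $g$ bounded, BDG also gives
\begin{equation}\label{eq:Ibound}
a=O(\lambda),\quad\tilde a=O(\tilde\lambda)\quad\Longrightarrow\quad\cI_n(a,\tilde a)=O(h_n\lambda\tilde\lambda).
\end{equation}
Note that $\kappa_n\le6\|c\|_\infty$.

\subsection{Proof of Proposition~\ref{prop:forecast}}

\emph{(a)} We keep $h$ fixed and display the dependence on $T$. For the averaged forecast and $n\ge2$, we have $c^n-c^{n-1}=\varepsilon_n(1)$ and
\begin{equation}\label{eq:conv}
\varepsilon_n(\theta;T)=\int_\R c_{T-h_nu}\,\psi_\theta(u)\,du,\qquad
\psi_\theta=\mathbf 1_{[2-\theta,2]}-\tfrac\theta2\mathbf 1_{[2,4]} .
\end{equation}
These formulas define $\kappa_n(T)$ for any path $t\mapsto c_t$ given on $[T-4h_n,T]$. The functions $\psi_\theta$ have mean zero, are supported in $[1,4]$, and have uniformly bounded variation. Thus $|\hat\psi_\theta(\lambda)|\le C\min(|\lambda|,|\lambda|^{-1})$, and so $\sum_n|\hat\psi_\theta(h_n\lambda)|^2\le C$ for all $\lambda$ and $\theta$. We also have $\kappa_n^2\le8|\varepsilon_n(1)|^2+2\int_0^1|\varepsilon_n(\theta)|^2d\theta$. Plancherel's theorem now gives, for every square-integrable path,
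\begin{equation}\label{eq:plancherel}
\int_\R\sum_{n\ge2}\kappa_n(T)^2\,dT\le C\int_\R|c_t|^2dt .
\end{equation}
Apply this to $c_t\mathbf 1_{[0,T_1]}(t)$, add the bounded term $\kappa_1^2$, and take expectations.

\emph{(b)} We compare the given terminal time with an interval of later ones. In (F3) we have $|\Theta_t(x)-x|\le C(1+|x|)t$, which is at most $Ct^{1/2}$ when $t\le(1+|x|)^{-2}$. For such $t$, the two bounds hold with $x$ in place of $\Theta_t(x)$, after enlarging $\Lambda$.

Fix $x$ and $j\ge0$ such that $\tau:=4\Lambda^2h_j\le(1+|x|)^{-2}$. If $t\in[h_j/2,h_j]$ and $s\in[\tau/4,\tau]$, then $1/(\Lambda t)\ge\Lambda/s$ and $s/t\le8\Lambda^2$. Hence
\begin{equation}\label{eq:harnack}
\pi_t(x,\cdot)\le C\pi_s(x,\cdot),
\end{equation}
with $C$ independent of $x$ and $j$. Let $\E_x$ refer to the solution started from $x$ at time $0$, and let $n\ge j+3$. By \eqref{eq:conv}, time-homogeneity and the Markov property, there is a function $\phi_n\ge0$ such that
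\[
\E_x\kappa_n(T')^2=\int\pi_{T'-4h_n}(x,y)\,\phi_n(y)\,dy\qquad\text{for all }T'>4h_n .
\]
Since $4h_n\le h_j/2\le\tau/8$, inequality \eqref{eq:harnack} gives $\E_x\kappa_n(h_j)^2\le C\,\E_x\kappa_n(T')^2$ for all $T'\in[\tau/2,\tau]$. Average over $T'$ and apply \eqref{eq:plancherel} to $c_t\mathbf 1_{[0,\tau]}(t)$. This yields
\begin{equation}\label{eq:local}
\sum_{n\ge j+3}\E_x\kappa_n(h_j)^2\le\frac C\tau\,\E_x\int_0^\tau|c_t|^2dt\le C .
\end{equation}

Return to the original solution, and let $J$ be the first $j$ with $4\Lambda^2h_j\le(1+|X_{t_j}|)^{-2}$. We apply the Markov property at time $t_j=T-h_j$ on each event $\{J=j\}$. By \eqref{eq:local}, we get $\E\sum_{n\ge J+3}\kappa_n(T)^2\le C$. The other terms are bounded, so $\cE_2(T)\le C(1+\E J)$. Finally,
\[
J\le C+C\log\Big(1+\sup_{t\le T}|X_t|\Big),\qquad
\sup_{t\le T}|X_t|\le C_T\Big(1+|X_0|+\sup_{t\le T}\Big|\int_0^t\sigma\,dB\Big|\Big),
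\]
the latter by Gronwall's inequality. Hence $\E J<\infty$.

\emph{(c)} For $n\ge2$ we have $\kappa_n\le\omega(\Delta_n)+3\omega(\Delta_{n-1})$. Concavity gives $\omega(\lambda s)\le(1+\lambda)\omega(s)$, so \eqref{eq:Delta} implies $\|\kappa_n\|_q\le C\omega(h_n^{1/2})$. By monotonicity, $\sum_{n\ge1}\omega(h_n^{1/2})^2\le C\int_0^{\sqrt h}\omega(s)^2\,ds/s<\infty$. \qed

\subsection{Useful lemmas}

The first lemma expresses the almost orthogonality of the terms of the series.

\begin{lemma}\label{lem:sum}
Suppose that $H_n=\cI_n(a^n,\tilde a^n)+O(h_n^{1/2})$ for $n\ge1$, where the processes $a^n,\tilde a^n$ are $\cF_{t_n}$-measurable and satisfy $|a^n_t|\le C/h_n$ and $|\tilde a^n_t|\le C\kappa_n$ for almost every $t$. Then, for $q\ge2$ and $1\le N\le N'$,
\[
\Big\|\sum_{n=N}^{N'}H_n\Big\|_q^2\le C\Big(h_N+\sum_{n=N}^{N'}\|\kappa_n\|_q^2\Big).
\]
If $a^n$ and $\tilde a^n$ are vectors, the proof introduces no dependence on $m$ or $d$.
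\end{lemma}

\begin{proof}
Replacing $dW$ by $dB$ in \eqref{eq:I} changes the first factor, which is $O(h_n^{-1/2})$, by $O(1)$. It changes the second factor, which is $O(h_n^{1/2})$, by $O(h_n)$. It\^o's product rule therefore gives
\[
H_n=\int_{t_n}^T\eta^n_t\cdot dB_t+O(h_n^{1/2}),\qquad
\eta^n_t=a^n_t\int_{t_n}^t(\tilde a^n_s)^\top dB_s+\tilde a^n_t\int_{t_n}^t(a^n_s)^\top dB_s .
\]
The remainders sum to $O(h_N^{1/2})$. Given $\cF_{t_n}$, the two inner integrals are Gaussian, so $\|\eta^n_t\|_q\le Ch_n^{-1/2}\|\kappa_n\|_q$. Put $x_n=\|\kappa_n\|_q$ for $N\le n\le N'$ and $x_n=0$ otherwise. On $[t_k,t_{k+1}]$ only the indices $n\le k$ contribute. By the BDG and Minkowski inequalities,
\[
\Big\|\sum_{n=N}^{N'}\int_{t_n}^T\eta^n_t\cdot dB_t\Big\|_q^2
\le C\sum_kh_k\Big(\sum_{n\le k}h_n^{-1/2}x_n\Big)^2
=C\sum_k\Big(\sum_{n\le k}2^{-(k-n)/2}x_n\Big)^2 .
\]
Young's convolution inequality bounds the last expression by $C\sum_nx_n^2$.
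\end{proof}

\begin{lemma}\label{lem:conclude}
Assume the hypotheses of Lemma~\ref{lem:sum}, and suppose that $H_0=O(h^{-1/2})$, that $\cE_q(T)<\infty$, and that $X_T$ has a density. If
\begin{equation}\label{eq:ibp}
\E[\partial_vf(X_T)]=\lim_{N\to\infty}\E\Big[f(X_T)\sum_{n=0}^NH_n\Big]\qquad\text{for all }f\in C_c^\infty(\R^m),
\end{equation}
then the conclusions of Theorem~\ref{thm:additive} hold.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sum}, the series is Cauchy in $L^q$ and satisfies \eqref{eq:bounds}. Hence \eqref{eq:ibp} becomes $\int\partial_vf\,p_T=\int f\,\E[H\mid X_T=\cdot\,]\,p_T$. This says that $\partial_vp_T=-\E[H\mid X_T=\cdot\,]\,p_T$, which is an integrable function.
\end{proof}

\section{Score function for state-independent diffusion}\label{app:additive}

\subsection{The Malliavin matrix on a short window}

\begin{lemma}\label{lem:gram}
Assume (E) or (K), and set $t_{-1}=t_0$. For $n\ge0$, $e\in\cV$ and $t\in[t_{n-1},T]$,
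\[
|\gamma_n^{-1/2}\Phi_te|\le Ch_n^{-1/2}|e|,\qquad|\gamma_n^{-1/2}\dot\Phi_te|\le Ch_n^{-3/2}|e|,
\]
where $\dot\Phi_t=-\Phi_tA(t)$. Under (E), $C$ depends only on $L$.
\end{lemma}

\begin{proof}
Under (E), we have $|\Phi_t^{\pm1}|\le e^{Lh}$ and $\gamma_n\ge L^{-2}e^{-2Lh}h_nI_m$. The claim follows because $h\le L$.

Under (K), $\gamma_n$ is invertible and $\Phi_t=e^{(T-t)A}$. For $w\in\R^m$, put $\phi(s)=\sigma^\top e^{sh_nA^\top}w$. By the Cayley--Hamilton theorem, each component of $\phi$ solves the linear differential equation of order $m$ whose characteristic polynomial is that of $h_nA$. The coefficients of these equations lie in a fixed compact set, and a nonzero solution cannot vanish identically on $[0,1]$. Normalising the initial data and using compactness, we obtain
\[
\sup_{[0,2]}\big(|\phi|+|\phi'|\big)\le C\|\phi\|_{L^2(0,1)}=Ch_n^{-1/2}|\gamma_n^{1/2}w| .
\]
Since $w$ is arbitrary, $|\gamma_n^{-1/2}\Phi_t\sigma|+h_n|\gamma_n^{-1/2}\dot\Phi_t\sigma|\le Ch_n^{-1/2}$. It remains to write $e=\sigma\sigma^+e$.
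\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}

We check the hypotheses of Lemma~\ref{lem:conclude}.

\emph{Step 1: the identity \eqref{eq:ibp}.} We have $M_T=1+\delta(Mg)$, $D_tX_T=\Phi_t\sigma(t)$ and $\sigma(t)g_t=c_t$. Duality gives
\[
\E[\partial_vf(X_T)]=\E_\Q[\partial_vf(X_T)]+\E_\Q[\nabla\partial_vf(X_T)\cdot R],\qquad R=\int_{t_0}^TM_t\Phi_tc_t\,dt .
\]
Under $\Q$ and given $\cF_{t_n}$, the vector $X_T$ is Gaussian with mean $\Phi_{t_n}X_{t_n}$ and covariance $\gamma_n$. In particular, it has a density. One Gaussian integration by parts gives $\E_\Q[\partial_vf(X_T)]=\E[f(X_T)H_0]$. Since $R^n-R^{n-1}$ is $\cF_{t_n}$-measurable, two integrations by parts give
\[
\E_\Q[\nabla\partial_vf(X_T)\cdot(R^n-R^{n-1})]=\E[f(X_T)H_n].
\]
As $R^0=0$ and $R-R^N=O(h_N)$, summing over $n$ proves \eqref{eq:ibp}.

\emph{Step 2: the size of the terms.} In this proof let $U^n_t=\sigma(t)^\top\Phi_t^\top\gamma_n^{-1}$. Then $\xi_n=\int_{t_n}^T(U^n_t)^\top dW_t$ and $\int_{t_n}^T(U^n_t)^\top U^n_t\,dt=\gamma_n^{-1}$. For every $\cF_{t_n}$-measurable vector $w$, it follows that
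\begin{equation}\label{eq:hermite}
v^\top(\xi_n\xi_n^\top-\gamma_n^{-1})w=\cI_n(U^nv,U^nw),\qquad
|U^n_tw|\le Ch_n^{-1/2}|\gamma_n^{-1/2}w|,
\end{equation}
where the inequality comes from Lemma~\ref{lem:gram}. The same lemma at $t=T$ gives $|U^n_tv|\le C/h_n$. In particular, $H_0=O(h^{-1/2})$.

For $n\ge1$, write $(R^n-R^{n-1})/M_{t_n}=w_n+w_n'$, where
\begin{align*}
w_n&=\int_{I_n}\Phi_t(c_t-c^{n-1}_t)\,dt+\int_{t_n}^T\Phi_t(c^n_t-c^{n-1}_t)\,dt,\\
w_n'&=\int_{I_n}\Big(\frac{M_t}{M_{t_n}}-1\Big)\Phi_tc_t\,dt-\Big(\frac{M_{t_{n-1}}}{M_{t_n}}-1\Big)\int_{t_{n-1}}^T\Phi_tc^{n-1}_t\,dt .
\end{align*}
Both vectors are $\cF_{t_n}$-measurable, and $c$ and its forecasts take values in $\cV$. After an integration by parts in time, the first integral in $w_n$ equals
\[
h_n\Phi_{t_n}\varepsilon_n(1)-h_n^2\int_0^1\dot\Phi_{t_{n-1}+\theta h_n}\,\varepsilon_n(\theta)\,d\theta .
\]
Lemma~\ref{lem:gram} now gives $|\gamma_n^{-1/2}w_n|\le Ch_n^{1/2}\kappa_n$ and $\gamma_n^{-1/2}w_n'=O(h_n)$. By \eqref{eq:hermite}, $|U^n_tw_n|\le C\kappa_n$ and $U^n_tw_n'=O(h_n^{1/2})$. Using \eqref{eq:Ibound} and $M_{t_n}/M_T=1+O(h_n^{1/2})$, we conclude that
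\[
H_n=\frac{M_{t_n}}{M_T}\,\cI_n\big(U^nv,U^n(w_n+w_n')\big)=\cI_n(U^nv,U^nw_n)+O(h_n^{1/2}).
\]
This is the hypothesis of Lemma~\ref{lem:sum}. Apart from Lemma~\ref{lem:gram}, the estimates use only the bound $|g|\le L^2$ and moments of scalar stochastic integrals. Under (E), the constants therefore depend only on $q$ and $L$. \qed

\section{Score function for state-dependent diffusion}\label{app:general}

For Lipschitz coefficients, $X_T$ need not be twice Malliavin differentiable, so we cannot integrate by parts twice as in Appendix~\ref{app:additive}. We use instead a single Skorokhod integral at each level, with an integrand supported on two adjacent time intervals.

\subsection{Computing the Skorokhod integrals}

\begin{lemma}\label{lem:product}
Let $s\in[t_0,T)$. Let $a$ and $\zeta$ be $\R^d$-valued processes vanishing before $s$, with $a$ adapted and $\zeta$ being $\cF_s$-measurable. Let $\alpha$ be an $\cF_s$-measurable scalar. Suppose that $\alpha$, $\langle a,a\rangle^{1/2}$ and $\langle\zeta,\zeta\rangle^{1/2}$ belong to $L^4(\Q)$, and put $G=\alpha+\int_s^T\zeta_t\cdot dW_t$. Then $Ga\in\operatorname{Dom}\delta$ and
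\[
\delta(Ga)=G\int_s^Ta_t\cdot dW_t-\langle\zeta,a\rangle .
\]
\end{lemma}

\begin{proof}
Suppose first that $\alpha$ is a smooth cylindrical $\cF_s$-measurable variable, and that $\zeta$ is a finite sum of such variables multiplied by deterministic functions. Then $D_tG=\zeta_t$ for $t>s$, and the formula is the product rule in (F1). Such pairs $(\alpha,\zeta)$ are dense in the stated $L^4$ norms. Along an approximating sequence, $Ga$ and the right-hand side converge in $L^2$. The result follows because $\delta$ is closed.
\end{proof}

With the notation of Theorem~\ref{thm:general}, define $u^0_t=U^0_tv$ and, for $n\ge1$,
\[
u^n_t=\mathbf 1_{[t_n,T]}(t)\,U^n_t\Big(\alpha_n+\int_{t_n}^T(V^n_s)^\top dW_s\Big)-\mathbf 1_{I_n}(t)\,(K_t-K^{n-1}_t)^\top\bar\xi_n .
\]
We apply Lemma~\ref{lem:product} column by column. In the first term, $\alpha_n$ and $V^n$ are $\cF_{t_n}$-measurable, so we take $s=t_n$ and obtain $\alpha_n\cdot\xi_n+\cI_n(U^n,V^n)$. In the second term, $\bar U^n$ is $\cF_{t_{n-1}}$-measurable, so we take $s=t_{n-1}$. There is no correction, since $I_n$ and $[t_n,T]$ do not overlap, and we obtain $\bar\alpha_n\cdot\bar\xi_n$. Thus
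\begin{equation}\label{eq:delta}
\delta(u^n)=M_TH_n\qquad(n\ge0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}

We again use Lemma~\ref{lem:conclude}. The density exists by (F2), and $H_0=O(h^{-1/2})$ by BDG.

\emph{Step 1: the covering property.} Put $G^n=F_{t_n}v+\int_{t_n}^TK^n_t\,dW_t$. Then $G^0=v$, $G^n=F_Tv+O(h_n^{1/2})$, and
\[
\alpha_n+\int_{t_n}^T(V^n_t)^\top dW_t=G^n-G^{n-1}+\Gamma_n\bar\xi_n .
\]
By (F2), $D_tX_T\,U^n_t=h_n^{-1}Y_T$ and $\int_{I_n}D_tX_T\,(K_t-K^{n-1}_t)^\top dt=Y_T\Gamma_n$. The two terms containing $\Gamma_n\bar\xi_n$ cancel, and we get
\[
\int_{t_0}^TD_tX_T\,u^0_t\,dt=Y_TG^0,\qquad
\int_{t_0}^TD_tX_T\,u^n_t\,dt=Y_T(G^n-G^{n-1})\quad(n\ge1).
\]
By \eqref{eq:delta}, duality and the chain rule,
\[
\E\Big[f(X_T)\sum_{n=0}^NH_n\Big]=\E_\Q\big[\nabla f(X_T)\cdot Y_TG^N\big].
\]
Since $Y_TF_T=M_TI_m$, the right-hand side tends to $\E_\Q[M_T\,\partial_vf(X_T)]$. This proves \eqref{eq:ibp}.

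\emph{Step 2: the first two terms of $H_n$.} The martingale part of $dY_t^{-1}$ is $-\sum_lY_t^{-1}\partial_x\sigma_l\,dW^l_t$, and $dM_t=M_tg_t\cdot dW_t$. It\^o's formula therefore gives $d(F_tv)=K_t\,dW_t+O(1)\,dt$, and so $\alpha_n-\bar\alpha_n=O(h_n)$. By ellipticity, $\sigma^+=\sigma^\top(\sigma\sigma^\top)^{-1}$ is Lipschitz in $x$. With \eqref{eq:Delta}, this shows that on $[t_n,T]$
\begin{equation}\label{eq:Ufrozen}
U^n_t\ \text{ and }\ \bar U^n_t\quad\text{are both equal to}\quad h_n^{-1}\sigma^+_n(t)Y_{t_n}+O(h_n^{-1/2}).
\end{equation}
Hence $\xi_n-\bar\xi_n=O(1)$. Since $\xi_n=O(h_n^{-1/2})$ and $\bar\alpha_n=O(h_n^{1/2})$, we obtain
\[
\alpha_n\cdot\xi_n-\bar\alpha_n\cdot\bar\xi_n=(\alpha_n-\bar\alpha_n)\cdot\xi_n+\bar\alpha_n\cdot(\xi_n-\bar\xi_n)=O(h_n^{1/2}).
\]

\emph{Step 3: the remaining term.} The definitions give $K_t\sigma(t,X_t)^\top=F_tc_t$ and $K^{n-1}_t\sigma(t,X^{n-1}_t)^\top=F_{t_{n-1}}c^{n-1}_t$. Replacing $F$ and $Y$ by their values at $t_n$ and using \eqref{eq:Delta}, we find
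\begin{align*}
\Gamma_n^\top&=h_nF_{t_n}\,\varepsilon_n(1)\,(Y_{t_n}^{-1})^\top+O(h_n^{3/2}),\\
(K^n_t-K^{n-1}_t)^\top&=\sigma^+_n(t)\,(c^n_t-c^{n-1}_t)^\top F_{t_n}^\top+O(h_n^{1/2}).
\end{align*}
Define the $\cF_{t_n}$-measurable processes
\[
a^n_t=h_n^{-1}\sigma^+_n(t),\qquad\tilde a^n_t=\sigma^+_n(t)\big[(c^n_t-c^{n-1}_t)^\top+\varepsilon_n(1)\big].
\]
They satisfy $|a^n_t|\le C/h_n$ and $|\tilde a^n_t|\le C\kappa_n$. From \eqref{eq:Ufrozen} and $Y_{t_n}F_{t_n}=M_{t_n}I_m$, we get
\[
U^n=a^nY_{t_n}+O(h_n^{-1/2}),\qquad V^n=\tilde a^nF_{t_n}^\top+O(h_n^{1/2}).
\]
The same matrix identity gives $\cI_n(a^nY_{t_n},\tilde a^nF_{t_n}^\top)=M_{t_n}\cI_n(a^n,\tilde a^n)$. By \eqref{eq:Ibound}, Step 2 and $M_{t_n}/M_T=1+O(h_n^{1/2})$,
\[
H_n=\cI_n(a^n,\tilde a^n)+O(h_n^{1/2}),
\]
so Lemma~\ref{lem:conclude} applies. Statements (a)--(c) follow from Proposition~\ref{prop:forecast}. In (a), we let $h$ run through a sequence tending to zero and use the linearity of $c$ in $v$ to obtain a single null set. \qed

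\section{Construction of the counterexamples}\label{app:sharp}

\subsection{A lacunary series}

The following fact is classical \cite[Chapter V]{Zygmund}. We include its short proof.

\begin{lemma}\label{lem:lacunary}
If $(a_n)$ is a bounded real sequence with $\sum a_n^2=\infty$, then $S(x)=\sum_{n\ge2}a_n2^{-n}\sin2^nx$ is not of bounded variation on $[-\pi,\pi]$.
\end{lemma}

\begin{proof}
Otherwise $S'$ is a finite measure on the circle, and its Fej\'er means $P_N$ are bounded in $L^1$. Each $P_N$ is the real part of a polynomial with frequencies $2^n$. An integer has at most two ordered representations as $2^i+2^j$, so $\|P_N\|_{L^4}\le C\|P_N\|_{L^2}$. H\"older's inequality then gives $\|P_N\|_{L^2}\le C^2\|P_N\|_{L^1}$. Letting $N\to\infty$ yields $\sum a_n^2<\infty$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

For (i) and (ii), we prescribe the marginals and solve the Fokker--Planck equation for the coefficients. Let $a_n=\omega(2^{-n})$, so that $a_n\to0$ and $\sum a_n^2=\infty$. Choose a smooth function $\chi$ with $\chi(s)=e^{s/2}$ for $s\le1$ and $\chi(s)=0$ for $s\ge4$. Then $\psi=\chi/2-\chi'$ vanishes outside $(1,4)$. For $t\in[0,1]$, put $s_n=4^n(1-t)$ and
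\[
\Psi(t,x)=-\sum_{n\ge2}a_n4^{-n}\chi(s_n)\cos2^nx,\qquad
\Xi(t,x)=\sum_{n\ge2}a_n2^{-n}\psi(s_n)\sin2^nx .
\]
Both functions vanish for $t\le3/4$, and at each time $\Xi$ has at most one nonzero term. For $t<1$ the sums are finite, and $\frac12\Psi_{xx}-\Psi_t=\Xi_x$.

Let $\varphi_t$ be the density of $\mathcal N(0,t)$, and let $\eta\in C_c^\infty(\R)$ equal $1$ on $[-\pi,\pi]$. For small $\epsilon>0$,
\[
p_t=\varphi_t+\epsilon(\eta\Psi)_x
\]
is a probability density with $p_t\ge\varphi_t/2$. The curve $(p_t)$ is weakly continuous on $[0,1]$ and starts from the point mass at $0$. For $0<t<1$,
\begin{equation}\label{eq:flux}
\partial_tp=\tfrac12p_{xx}-j_x,\qquad j=\epsilon\big(\eta\,\Xi_x+\eta'\Psi_x+\tfrac12\eta''\Psi\big).
\end{equation}
On $[-\pi,\pi]$ we have $p_1=\varphi_1+\epsilon S$, which is not of bounded variation by Lemma~\ref{lem:lacunary}. By (F3) and (F4), it suffices to write \eqref{eq:flux} as a Fokker--Planck equation whose coefficients have the required regularity.

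Let $C^\omega$ be the algebra of bounded functions with modulus of continuity at most a multiple of $\omega$. It contains the bounded Lipschitz functions. Monotonicity and concavity give $a_n\min(1,2^ns)\le\omega(s)$ for all $s\ge0$. Therefore
\begin{equation}\label{eq:block}
|f|\le Ca_n\ \text{ and }\ |f'|\le C2^na_n\quad\Longrightarrow\quad\|f\|_{C^\omega}\le C',
\end{equation}
with $C'$ independent of $n$. It follows that $\Psi$, $\Psi_x$ and $\Xi_x$ are bounded in $C^\omega$, uniformly in $t$. Summing term by term, $\Psi$, $\Psi_x$ and $\Xi$ are also bounded in $C^{1/2}$. For $t\ge3/4$, the function $1/p_t$ is then bounded in both norms on a compact interval containing the support of $\eta$.

\emph{(i)} Take $\sigma=1$ and $b=j/p$. Then $\|b(t,\cdot)\|_{C^\omega}\le C\epsilon$, so $b$ has modulus $\omega$ for small $\epsilon$. It is continuous up to $t=1$ because $a_n\to0$.

\emph{(ii)} Take
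\[
\sigma^2=1-\frac{2\epsilon\,\eta\,\Xi}{p},\qquad
b=\frac{j-\epsilon(\eta\Xi)_x}{p}=\frac{\epsilon}{p}\Big(\eta'(\Psi_x-\Xi)+\tfrac12\eta''\Psi\Big).
\]
Then \eqref{eq:flux} reads $\partial_tp=\frac12(\sigma^2p)_{xx}-(bp)_x$, and $b$ is bounded in $C^{1/2}$. If $\Xi(t,\cdot)=0$, then $\sigma(t,\cdot)=1$. Otherwise, let $n$ be the index of its nonzero term. At such a time $\Psi$ contains no frequency above $2^n$, so $|\partial_x^k(1/p)|\le C2^{nk}$ for $k\le2$ on the support of $\eta$. Leibniz's rule gives $|\partial_x^k(\sigma^2-1)|\le C\epsilon a_n2^{n(k-1)}$ for $k\le2$. For small $\epsilon$, we deduce that $\sigma\ge1/2$, $|\sigma_x|\le C\epsilon a_n$ and $|\sigma_{xx}|\le C\epsilon2^na_n$. By \eqref{eq:block}, $\sigma_x$ has modulus $\omega$ once $\epsilon$ is small enough.

For the last two items, let $w(x)=\sum_{n\ge2}2^{-n}\sin2^nx$. This function satisfies $|w|\le1/2$ and is $\beta$-H\"older for all $\beta<1$. By Lemma~\ref{lem:lacunary}, it is not of bounded variation on $[-\pi,\pi]$.

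\emph{(iii)} Take $\sigma^2=1+w$ and $b=-\frac12\sigma^2\operatorname{sign}(x)$. The density $p\propto e^{-|x|}/\sigma^2$ satisfies $\frac12(\sigma^2p)'=bp$, and it is not locally of bounded variation. If $X_0$ has density $p$, then so does every $X_T$, by (F3) and (F4).

\emph{(iv)} Let $\phi$ be a periodic primitive of $w$. For $t\in[1,2]$, the map $\Theta_t(x)=x+(t-1)\phi(x)$ is a diffeomorphism with $1/2\le\Theta_t'\le3/2$. Take $\sigma=1$ and $b=0$ for $t\le1$, and take $\sigma=0$ and $b(t,\cdot)=\phi\circ\Theta_t^{-1}$ for $1<t\le2$. For $T\in(1,2]$ we have $X_T=\Theta_T(B_1)$, whose Malliavin matrix is $\Theta_T'(B_1)^2\ge1/4$. Its density satisfies $p_T\circ\Theta_T=\varphi_1/(1+(T-1)w)$, so it is not locally of bounded variation. \qed

\end{appendices}

\begin{thebibliography}{99}\small
\bibitem{BC} V. Bally and L. Caramellino. Convergence and regularity of probability laws by using an interpolation method. \emph{Ann. Probab.} 45 (2017).
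\bibitem{BK} V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner and S. V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.
\bibitem{BH} N. Bouleau and F. Hirsch. \emph{Dirichlet Forms and Analysis on Wiener Space}. De Gruyter, 1991.
\bibitem{DR} A. Debussche and M. Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \emph{Probab. Theory Related Fields} 158 (2014).
\bibitem{DM} F. Delarue and S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. \emph{J. Funct. Anal.} 259 (2010).
\bibitem{CLD} T. Dockhorn, A. Vahdat and K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. \emph{ICLR}, 2022.
\bibitem{Driver} B. K. Driver. Integration by parts for heat kernel measures revisited. \emph{J. Math. Pures Appl.} 76 (1997).
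\bibitem{Figalli} A. Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.} 254 (2008).
\bibitem{Follmer} H. F\"ollmer. Time reversal on Wiener space. In \emph{Lecture Notes in Math.} 1158. Springer, 1986.
\bibitem{FP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16 (2010).
\bibitem{Ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{HZL} X. Huang, S.-Q. Zhang and L.-X. Liu. Integration by parts formula for SPDEs with multiplicative noise and its applications. arXiv:1610.02778.
\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272 (2021). arXiv:2006.07158.
\bibitem{Source} E. Mirafzali, U. Gupta, P. Wyrod, F. Proske, D. Venturi and R. Marinescu. Malliavin calculus for score-based diffusion models. arXiv:2503.16917.
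\bibitem{Sequel} E. Mirafzali, F. Proske, U. Gupta, D. Venturi and R. Marinescu. A Malliavin calculus approach to score functions in diffusion generative models. arXiv:2507.05550.
\bibitem{Ni} A. Ni. Divergence-kernel formulas for scores of random dynamical systems. arXiv:2507.04035, version of December 2026.
\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer, 2006.
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{SZ} E. M. Stein and A. Zygmund. On the differentiability of functions. \emph{Studia Math.} 23 (1964).
\bibitem{Sun} J. Sun, L. Nguyen, N. Jiang, W. Chu and Y. Li. A probabilistic score estimation using the Bismut--Elworthy--Li formula. arXiv:2611.03915.
\bibitem{Trevisan} D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21 (2016).
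\bibitem{Vincent} P. Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.} 23 (2011).
\bibitem{Wang} F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. \emph{Ann. Probab.} 42 (2014).
\bibitem{Zygmund} A. Zygmund. \emph{Trigonometric Series}, 3rd edition. Cambridge University Press, 2002.
\end{thebibliography}

\end{document}
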